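# Tight Complexity of the Full-Memory Hybrid Gradient Method for Smooth Strongly Convex Minimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**
We study the method that minimizes the merit function $(1-\theta)f+\theta\|\nabla f\|^2$ exactly over the span of all previous gradients. On strictly convex quadratics it is accelerated for every $\theta$, and it ranges from the conjugate gradient method ($\theta=0$) to the minimal residual method ($\theta=1$). We prove that on $L$-smooth, $\mu$-strongly convex functions of unrestricted dimension, reducing the merit gap by a factor $\epsilon\le10^{-3}$ takes $\Theta\big((\sqrt\kappa+\eta^2\kappa)\log(1/\epsilon)\big)$ iterations in the worst case, where $\kappa=L/\mu\ge2$ and $\eta=2\theta L/(1-\theta+2\theta L)$. Thus acceleration survives exactly when $\eta=O(\kappa^{-1/4})$, and the minimal residual method with unlimited memory has the same order of complexity as the gradient method. Without strong convexity, the minimal residual method has no dimension-free rate. Any $n$ strictly decreasing gradient norms in $(0,1]$ occur for some convex 1-smooth function of $n+2$ variables, from a point within distance 6 of a minimizer.

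**KEYWORDS**
Hybrid gradient methods, minimal residual method, smooth convex optimization, worst-case complexity.

## 1. Introduction

This work concerns the problem

$$\min_{x\in\mathbb R^d}f(x),\tag{1}$$

where $f$ is $\mu$-strongly convex and $L$-smooth, that is, $\nabla f$ is $L$-Lipschitz. We denote this class by $\mathcal F_{\mu,L}$, the minimizer by $x^*$, and the condition number by $\kappa=L/\mu$. All norms are Euclidean.

Iterative methods for (1) are usually stopped when $\|\nabla f\|$ is small, so it is natural to let this quantity guide the choice of the iterates. This is the principle behind Brezinski's hybrid procedures [1] and the delayed weighted gradient method (DWGM) [2, 3]. Oviedo, Dalmau and Herrera [4] proposed to select step sizes with the merit function

$$F_\theta(x)=(1-\theta)f(x)+\theta\|\nabla f(x)\|^2,\qquad\theta\in[0,1].\tag{2}$$

Their method competes with the conjugate gradient (CG) method on quadratics, and they raised the question of extending it to nonlinear problems. Oviedo, Andreani and Raydan [5] then showed that short recurrences minimize such a merit function over the whole Krylov space. An extension of DWGM to strongly convex functions appeared in [6], to our knowledge without an accelerated rate.

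For $\theta=0$, the nonlinear theory is classical. Minimizing $f$ over the span of all previous gradients retains the accelerated complexity of CG [7, 8, 9]. The known failures concern restricted memory [10, 11]. For the gradient norm, limits on acceleration are known for nonadaptive methods [12]. Anderson acceleration [13] minimizes a linear model of the residual, and it can cycle on $\mathcal F_{\mu,L}$ [14]. These results leave open whether minimizing the true merit function gives acceleration when memory is unlimited.

In this paper we answer this question for every $\theta$. The relevant parameter is the scale-invariant weight

$$\eta=\frac{2\theta L}{1-\theta+2\theta L}=\frac{L}{L+\nu}\in[0,1],\qquad\nu=\frac{1-\theta}{2\theta}.\tag{3}$$

With exact minimization, unrestricted dimension, $\kappa\ge2$ and $\epsilon\le10^{-3}$, the worst-case complexity is $\Theta((\sqrt\kappa+\eta^2\kappa)\log(1/\epsilon))$. The assumption $\mu\ge\nu$ used in [4] implies $\eta\ge1/2$, so under it acceleration is lost entirely. We also show that for $\theta=1$ and $\mu=0$, any finite, strictly decreasing, positive sequence of gradient norms can occur after an initial halving. This is a convex counterpart of the theorem of Greenbaum, Pták and Strakoš on GMRES [15].

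Section 2 defines the method and reviews the quadratic case. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats functions that are merely convex, and Section 6 contains our conclusions.

## 2. The full-memory hybrid method and the quadratic case

The hybrid method of [4] minimizes $F_\theta$ along the negative gradient, and then minimizes $F_1$ along a line through the penultimate iterate. We replace these two searches by a single search over all directions found so far.

**Algorithm 1** Full-memory hybrid gradient method

**Require:** $f$, $x_0$, $\theta\in[0,1]$, $V_0=\{0\}$, $k=0$.
  **while** $\nabla f(x_k)\ne0$ **do**
    $V_{k+1}=V_k+\operatorname{span}\{\nabla f(x_k)\}$,
    $x_{k+1}\in\arg\min\{F_\theta(x):x\in x_0+V_{k+1}\}$,
    $k=k+1$.
  **end while**

The minimum is global. It exists for $f\in\mathcal F_{\mu,L}$ because $F_\theta$ is coercive. We write $F_\theta^*=F_\theta(x^*)$. Multiplying $f$ and $\nu$ by the same positive number changes neither the iterates nor $\eta$.

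Suppose that $f$ is quadratic with Hessian $A$. Then $V_k$ is a Krylov space, and $F_\theta-F_\theta^*=\|W^{1/2}\nabla f\|^2$ with $W=\frac{1-\theta}2A^{-1}+\theta I$. Hence $F_\theta(x_k)-F_\theta^*$ is the minimum of $\|\pi(A)W^{1/2}\nabla f(x_0)\|^2$ over polynomials $\pi$ of degree at most $k$ with $\pi(0)=1$. The Chebyshev bound for this minimum is attained for each $k$ [16], which gives the following classical result.

**Theorem 2.1.** *Let $\kappa>1$. For every $\theta$ and $k$, the maximum of $(F_\theta(x_k)-F_\theta^*)/(F_\theta(x_0)-F_\theta^*)$ over all dimensions, quadratics in $\mathcal F_{\mu,L}$ and starting points is $T_k\big(\frac{\kappa+1}{\kappa-1}\big)^{-2}$, where $T_k$ is the Chebyshev polynomial. This number lies between $\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^{2k}$ and four times that value.*

Our examples use the Moreau envelope $\psi(x)=\min_z\{\chi(z)+\frac12\|x-z\|^2\}$ of a finite convex function $\chi$. It is convex and 1-smooth, and

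$$\nabla\psi(x)=s\iff s\in\partial\chi(x-s),\qquad\text{in which case }\psi(x)=\chi(x-s)+\tfrac12\|s\|^2.\tag{4}$$

## 3. An upper bound

Let $y_k$ minimize $f$ over $x_0+V_k$. The next lemma shows that, for small $\eta$, the direction found by Algorithm 1 is close to $\nabla f(y_k)$.

**Lemma 3.1.** *Let $f\in\mathcal F_{\mu,L}$, $\eta<1$ and $\gamma=\eta/(1-\eta)$. Then*

$$\|(1+\gamma)\nabla f(x_k)-\nabla f(y_k)\|\le\gamma\|\nabla f(y_k)\|.$$

**Proof.** Take $L=1$, so that $F_\theta$ is proportional to $f+\frac\gamma2\|\nabla f\|^2$. Put $g=\nabla f(x_k)$ and $h=\nabla f(y_k)$. Since $h\perp V_k$, smoothness and convexity give $f(x_k)\ge f(y_k)+\frac12\|g-h\|^2$. Together with $F_\theta(x_k)\le F_\theta(y_k)$, this yields $\|g-h\|^2\le\gamma(\|h\|^2-\|g\|^2)$. Multiplying by $1+\gamma$ and completing the square proves the claim. □

The potential below is of the type used by Karimi and Vavasis [9] for $\theta=0$.

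**Theorem 3.2.** *For $f\in\mathcal F_{\mu,L}$ and $\theta\in[0,1]$, every run of Algorithm 1 satisfies*

$$F_\theta(x_k)-F_\theta^*\le3\Big(1-\frac1{2\sqrt\kappa+12\eta^2\kappa}\Big)^k\big(F_\theta(x_0)-F_\theta^*\big).\tag{5}$$

**Proof.** Take $L=1$. A unit gradient step multiplies both $f-f(x^*)$ and $\|\nabla f\|^2$ by at most $1-1/\kappa$. This proves (5) for $\eta\ge1/3$.

Now let $\eta<1/3$, and define

$$R_k=\operatorname{dist}(x^*,x_0+V_k),\qquad E_k=f(y_k)-f(x^*)+\tfrac\mu2R_k^2.$$

We may assume $h=\nabla f(y_k)\ne0$. By Lemma 3.1, $\operatorname{dist}(h,V_{k+1})\le\gamma\|h\|$ with $\gamma<1/2$. Hence $h=au+r$, where $u\in V_{k+1}$ is a unit vector orthogonal to $V_k$, $r\perp V_{k+1}$, and

$$\|r\|^2\le\frac{\gamma^2}{1-\gamma^2}a^2\le3\eta^2a^2.$$

Put $b=\langle u,y_k-x^*\rangle$. Then $R_{k+1}^2=R_k^2-b^2$ and $f(y_{k+1})\le f(y_k-au)\le f(y_k)-a^2/2$. Therefore $E_k-E_{k+1}\ge(a^2+\mu b^2)/2$. Strong convexity gives

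$$E_k\le\langle h,y_k-x^*\rangle\le|ab|+\|r\|R_k\le|ab|+\kappa\|r\|^2+\tfrac\mu4R_k^2\le(\sqrt\kappa+6\eta^2\kappa)(E_k-E_{k+1})+\tfrac12E_k.$$

Thus $E_k$ contracts by the factor in (5). Finally,

$$F_\theta(x_k)-F_\theta^*\le F_\theta(y_k)-F_\theta^*\le(1-\theta)(1+\gamma)E_k,\qquad(1-\theta)E_0\le2\big(F_\theta(x_0)-F_\theta^*\big).\qquad\square$$

**Remark 1.** Suppose that $V_k$ is enlarged with $\nabla f(y_k)$ instead, and that the minimizer of $F_\theta$ is only reported. On quadratics this variant has the same iterates as Algorithm 1. On $\mathcal F_{\mu,L}$, the argument above with $r=0$ bounds its relative merit gap by $2\kappa(1-1/(2\sqrt\kappa))^k$ for every $\theta$. The loss proved next is therefore caused by feeding the merit minimizers back into the iteration.

## 4. A matching lower bound

We construct a function that reveals one coordinate per iteration, as in [7]. It is obtained from prescribed values and gradients through a Moreau envelope, in the spirit of smooth convex interpolation [17].

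The new ingredient is a pair of vectors attached to each iterate. The first, $g_k$, is the gradient seen by the algorithm. The second, $h_k$, involves all undiscovered coordinates. Moving downhill within the search space turns the gradient from $g_k$ toward $h_k$. We arrange that this increases the gradient norm enough for $F_\theta$ to reject the move.

### 4.1. The function

Until Theorem 4.5 inclusive, assume that

$$N:=10^{-8}\eta^2\kappa\ge\sqrt\kappa.\tag{6}$$

Normalize $L=1+\mu$, and replace $F_\theta$ by its multiple $\Phi=\nu f+\frac12\|\nabla f\|^2$. Set

$$w=\frac{\nu+\mu}{\nu+L},\quad\tau=\sqrt{w\mu},\quad\delta=\frac1{250},\quad G=\delta\tau,\quad Z=\frac{1-w}{2w}G,\quad\rho=1-\frac1N.$$

Since $\mu/L\le w<1$ and $\eta=L(1-w)$, assumption (6) gives

$$\mu\le1.01\tau,\qquad\tau\le\sqrt\mu\le10^{-7},\qquad\frac1N\le\sqrt\mu,\qquad\mu N\le\frac{\delta^2(1-w)^2}{1000}.\tag{7}$$

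Fix $n\ge1$ and work in $\mathbb R^{n+2}$. Let $V_k=\operatorname{span}\{e_1,\dots,e_k\}$, with orthogonal projector $P_k$. These will turn out to be the spaces of Algorithm 1. For $1\le k\le n$, define

$$u_k=\sqrt{\rho^k/N}\,e_{k+1},\qquad q_k=\sum_{i=k}^nu_i+\rho^{(n+1)/2}e_{n+2},\qquad p_1=-\sqrt\rho\,e_1,\quad p_{k+1}=\rho p_k-\sqrt\rho\,u_k.$$

We add an index $\infty$, with $u_\infty=q_\infty=p_\infty=0$, $\rho^\infty=0$ and $V_\infty=\mathbb R^{n+2}$. Let $I=\{1,\dots,n,\infty\}$.

The vector $p_k\in V_k$ has nonpositive entries. The vectors $q_k,u_k\perp V_k$ have nonnegative entries. Moreover $\|p_k\|^2=\|q_k\|^2=\rho^k$. For $i<k$ in $I$, we have $P_ip_k=\rho^{k-i}p_i$ and $q_i-q_k\in V_k$. Writing $\Delta=|\rho^i-\rho^k|$, we obtain

$$\langle p_i,p_k\rangle=\langle q_i,q_k\rangle=\rho^k,\qquad\|p_i-p_k\|^2=\|q_i-q_k\|^2=\Delta\ge\|u_i\|^2,\qquad|\langle u_i,p_k\rangle|\ge\|u_k\|^2.\tag{8}$$

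For $k\in I$, prescribe

$$x_k=p_k+\tfrac1{10}q_k,\qquad f_k=\tfrac34\mu\rho^k,\qquad g_k=\tfrac32\mu p_k+Gu_k,\qquad h_k=15\mu q_k+(G+Z)u_k.$$

The starting data are $x_0=e_1+q_1/10$, $f_0=4\mu$ and $g_0=h_0=20\mu e_1$. Notice that $x_k\in x_0+V_k$ and $h_k\perp V_k$. For all indices, put

$$s_k=g_k-\mu x_k,\qquad z_k=x_k-s_k,\qquad d_k=h_k-g_k.$$

For $i\in I\cup\{0\}$ and $v\in\{g_i,h_i\}$, we call the affine function

$$\ell_{i,v}(z)=f_i-\tfrac\mu2\|x_i\|^2-\tfrac12\|s_i\|^2+\langle v-\mu x_i,z-z_i\rangle$$

a *piece of index $i$*. Let $\chi$ be the maximum of all pieces and let $\psi$ be its Moreau envelope. Our function is

$$f(x)=\tfrac\mu2\|x\|^2+\psi(x),\tag{9}$$

which belongs to $\mathcal F_{\mu,L}$.

Two estimates will be used repeatedly. Since $s_k=\frac\mu2p_k-\frac\mu{10}q_k+Gu_k$, (7) and (8) give, for $i,k\in I$,

$$\|s_i-s_k\|\le(\mu+2G)\sqrt\Delta\le\min\{2\tau,3\delta\sqrt\mu\}\sqrt\Delta.\tag{10}$$

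Also, $G+Z\le\delta\mu/\tau$ and $\mu\rho^{i/2}=\mu\sqrt N\|u_i\|\le\frac{\delta\mu}{31\tau}\|u_i\|$. Hence, for $i\in I$,

$$\max\{\|s_i\|,\ \|h_i-\mu x_i\|,\ \|d_i\|\}\le\frac{2\delta\mu}\tau\|u_i\|.\tag{11}$$

Let $D_k(i,v)=\ell_{k,g_k}(z_k)-\ell_{i,v}(z_k)$, and write $v^\perp=v-P_iv$. Clearly $D_k(k,v)=0$.

**Lemma 4.1.** *For $i,k\in I$ and $v\in\{g_i,h_i\}$,*

$$\begin{aligned}D_k(i,v)&\ge\mu\Delta/8&&\text{if }i>k,\\D_k(i,v)&\ge\mu\Delta/8+|\langle v^\perp,p_k\rangle|&&\text{if }i<k,\\D_k(0,g_0)&\ge13\mu+|\langle g_0,p_k\rangle|,\end{aligned}$$

*and $D_0(i,v)\ge0$. Consequently $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$ for every index. In particular, $x^*=0$ and $f(x^*)=0$.*

**Proof.** Expanding the definition gives

$$D_k(i,v)=f_k-f_i-\langle v,x_k-x_i\rangle-\tfrac\mu2\|x_k-x_i\|^2-\tfrac12\|s_k-s_i\|^2+\langle v-g_i,s_k-s_i\rangle.\tag{12}$$

Let $i\ne k$ be in $I$. Then $\|x_k-x_i\|\le1.1\sqrt\Delta$. By (10) and (11), the last three terms of (12) sum to at least

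$$-(0.605+4.5\delta^2+4\delta)\mu\Delta\ge-\tfrac58\mu\Delta.$$

If $i>k$, then $f_k-f_i=\frac34\mu\Delta$. Since $x_k-x_i\in V_i$, we have $\langle h_i,x_k-x_i\rangle=0$ and $\langle g_i,x_k-x_i\rangle=\frac3{20}\mu\langle p_i,q_k\rangle\le0$. This proves the first inequality.

If $i<k$, then $f_k-f_i=-\frac34\mu\Delta$. By (8) and the signs of the entries, both choices of $v$ satisfy

$$-\langle v,x_k-x_i\rangle\ge\tfrac32\mu\Delta+|\langle v^\perp,p_k\rangle|.$$

This proves the second inequality.

If exactly one index is $0$, then $\|x_k-x_i\|\le2.1$ and $\|s_k-s_i\|\le22\mu+G\le\min\{23\tau,2\delta\sqrt\mu\}$. The last three terms of (12) now sum to at least $-2.5\mu$. The remaining two inequalities follow from $-\langle g_0,x_k-x_0\rangle=20\mu+|\langle g_0,p_k\rangle|$ and $\langle v,x_0-x_i\rangle\le0$.

Thus both pieces of index $k$ are active at $z_k$. Hence $s_k\in\partial\chi(x_k-s_k)$, and (4) completes the proof. □

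### 4.2. The iterates

We must show that $x_k$ is the global minimizer of $\Phi$ on $x_0+V_k$, although $\Phi$ need not be convex. For $k\in I$, put

$$c_k=g_k-wh_k=\tfrac32\mu p_k+w(Zu_k-15\mu q_k).$$

**Lemma 4.2.** *Let $k\in I$, and let $\sigma$ be the slope of a piece $\ell_{i,v}$ with $0\le i\le k$. Then*

$$\langle c_k,\sigma-s_k\rangle\ge-\big(\tfrac32\mu+G\big)D_k(i,v).$$

**Proof.** The case $k=\infty$ is trivial. For finite $k$, we have $d_k=-\frac32\mu p_k+Zu_k+15\mu q_k$ and $wZ^2=\delta^2(1-w)^2\mu/4$. By (7),

$$\langle c_k,d_k\rangle=\Big(\frac{wZ^2}N-\tfrac94\mu^2-225w\mu^2\Big)\rho^k\ge0.\tag{13}$$

This settles $i=k$.

Let $i<k$. Then $\sigma-s_k=v-g_k+\mu(x_k-x_i)$, and $\langle c_k,x_k-x_i\rangle=\frac32\mu\langle p_k,x_k-x_i\rangle\ge0$. It remains to bound $\langle c_k,v-g_k\rangle$. For $i\ge1$, we use

$$g_i-g_k=\tfrac32\mu(p_i-p_k)+Gu_i-Gu_k,\qquad h_i-g_k=d_k+P_kh_i-(G+Z)u_k.$$

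Set $H=G$ if $v=g_i$, and $H=G+Z$ if $v=h_i$. Since $\langle c_k,u_k\rangle\le G\|u_k\|^2$, (8) and (13) give

$$\langle c_k,v-g_k\rangle\ge-\tfrac32\mu|\langle v^\perp,p_k\rangle|-GH\|u_k\|^2\ge-\big(\tfrac32\mu+G\big)|\langle v^\perp,p_k\rangle|.$$

For $i=0$, we have

$$\langle c_k,g_0-g_k\rangle\ge-\tfrac32\mu|\langle g_0,p_k\rangle|-\tfrac94\mu^2-G^2/N,$$

where $G/N\le\mu$ by (7). In both cases Lemma 4.1 gives the claim. □

**Lemma 4.3.** *Let $k\in I$ and $x\in x_0+V_k$. If all pieces active at $x-\nabla\psi(x)$ have index at most $k$, then*

$$\frac{\Phi(x)-\Phi(x_k)}{\nu+L}\ge\frac{\tau^2}8\|x-x_k\|^2+\frac18\|\nabla\psi(x)-s_k\|^2.\tag{14}$$

**Proof.** Put $\xi=x-x_k\in V_k$, $s=\nabla\psi(x)-s_k$ and $z=x-\nabla\psi(x)=z_k+\xi-s$. By (4), $\nabla\psi(x)$ is a convex combination of the slopes active at $z$. Let $D\ge0$ be the same combination of the numbers $D_k(i,v)$. Then

$$\chi(z)=\chi(z_k)-D+\langle s_k+s,\xi-s\rangle,\qquad\langle c_k,s\rangle\ge-\big(\tfrac32\mu+G\big)D,\tag{15}$$

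where the inequality follows from Lemma 4.2.

Let $B=\psi(x)-\psi(x_k)-\langle s_k,\xi\rangle\ge0$. By (4),

$$B=\chi(z)-\chi(z_k)-\langle s_k,\xi-s\rangle+\tfrac12\|s\|^2.$$

Substituting first the identity in (15), and then the bound $\chi(z)\ge\ell_{k,h_k}(z)$, we obtain

$$\langle s,\xi\rangle\ge B+D,\qquad B\ge\langle d_k,\xi-s\rangle+\tfrac12\|s\|^2.\tag{16}$$

Since $g_k+d_k=h_k\perp\xi$, the second inequality in (16) gives

$$f(x)-f_k=\langle g_k,\xi\rangle+\tfrac\mu2\|\xi\|^2+B\ge\tfrac\mu2\|\xi\|^2+\tfrac12\|s\|^2-\langle d_k,s\rangle.$$

Since $\nabla f(x)=g_k+\mu\xi+s$, the first inequality in (16) gives

$$\tfrac12\|\nabla f(x)\|^2-\tfrac12\|g_k\|^2\ge\mu\big(f(x)-f_k\big)+\mu D+\langle g_k,s\rangle+\tfrac12\|s\|^2.$$

Combine these bounds and divide by $\nu+L=1+\nu+\mu$. As $\mu/(\nu+L)=\mu-\tau^2$, the result is

$$\frac{\Phi(x)-\Phi(x_k)}{\nu+L}\ge Q+(\mu-\tau^2)D+\langle c_k,s\rangle,\qquad Q=\tfrac{\tau^2}2\|\xi\|^2+\tfrac12\|s\|^2.$$

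Now $Q\ge\tau\langle s,\xi\rangle\ge\tau D$, and (7) implies $\frac34\tau+\mu-\tau^2\ge\frac32\mu+G$. By (15), the right-hand side is at least $Q/4$. □

The next lemma handles pieces of larger index. Activating one requires a large change in $\nabla\psi$, so we can apply Lemma 4.3 at that later index.

**Lemma 4.4.** *For $1\le k\le n$, the point $x_k$ is the unique minimizer of $\Phi$ on $x_0+V_k$.*

**Proof.** Take $x\in x_0+V_k$ with $x\ne x_k$, and define $\xi,s,z$ as above. Let $\ell$ be a piece active at $z$ whose index $j$ is largest, and let $\sigma$ be its slope. If $j\le k$, then (14) gives $\Phi(x)>\Phi(x_k)$.

Suppose that $j>k$, and put $\Delta=\rho^k-\rho^j$. The projection $P_k\sigma$ equals $\frac\mu2\rho^{j-k}p_k$ or $-\mu\rho^{j-k}p_k$. The projected slopes of the two pieces of index $k$ are $\frac\mu2p_k$ and $-\mu p_k$. Hence some convex combination $\bar\ell$ of these two pieces has a slope $\bar\sigma$ with $P_k\bar\sigma=P_k\sigma$. Lemma 4.1 and (11) yield

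$$0\le\ell(z)-\bar\ell(z)\le-\frac{\mu\Delta}8-\langle\sigma-\bar\sigma,s\rangle\le-\frac{\mu\Delta}8+\frac{4\delta\mu}\tau\sqrt\Delta\,\|s\|.$$

Thus $\|s\|\ge7\tau\sqrt\Delta$, and (10) gives $\|\nabla\psi(x)-s_j\|\ge5\tau\sqrt\Delta$. Since $x\in x_0+V_j$, Lemma 4.3 applies at index $j$:

$$\frac{\Phi(x)-\Phi(x_j)}{\nu+L}\ge3\tau^2\Delta.$$

On the other hand, the prescribed data satisfy

$$\frac{\Phi(x_k)-\Phi(x_j)}{\nu+L}\le\Big(\tfrac34w\mu+\tfrac98\mu^2+\tfrac12G^2\Big)\Delta\le2\tau^2\Delta.$$

Therefore $\Phi(x)>\Phi(x_k)$. □

**Theorem 4.5.** *Assume (6). For every $n\ge1$, there exist $f\in\mathcal F_{\mu,L}$ on $\mathbb R^{n+2}$ and a starting point for which the first $n$ iterates of Algorithm 1 are unique and satisfy*

$$F_\theta(x_k)-F_\theta^*\ge\frac1{200}\Big(1-\frac1N\Big)^k\big(F_\theta(x_0)-F_\theta^*\big)>0,\qquad1\le k\le n.\tag{17}$$

*The same inequality holds for $f-f(x^*)$ and for $\|\nabla f\|^2$ in place of $F_\theta-F_\theta^*$.*

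**Proof.** Use the function (9). The vectors $g_0,\dots,g_{k-1}$ span $V_k$. By Lemmas 4.1 and 4.4 and induction, the algorithm generates the prescribed points. They satisfy $f_k=\frac3{16}\rho^kf_0$ and $\|g_k\|^2\ge\frac9{1600}\rho^k\|g_0\|^2$. □

**Remark 2.** The bound (17) also holds for some $C^\infty$ function. Convolution with a symmetric mollifier preserves $\mathcal F_{\mu,L}$, and it perturbs $f$ and $\nabla f$ uniformly little as its radius tends to zero. The minimizers in Lemma 4.4 are unique, $\Phi$ is coercive, and the gradients are linearly independent. By induction, the first $n$ iterates of the perturbed problem converge to ours. Since $9/1600>1/200$, the bound persists for a small radius.

We can now state the main result. Let $K(\epsilon)$ be the smallest $k$ such that $F_\theta(x_k)-F_\theta^*\le\epsilon(F_\theta(x_0)-F_\theta^*)$ for every dimension, every $f\in\mathcal F_{\mu,L}$ and every run of Algorithm 1.

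**Theorem 4.6.** *There are absolute constants $c,C>0$ such that, for all $\theta\in[0,1]$, $\kappa\ge2$ and $0<\epsilon\le10^{-3}$,*

$$c\,(\sqrt\kappa+\eta^2\kappa)\log\frac1\epsilon\le K(\epsilon)\le C\,(\sqrt\kappa+\eta^2\kappa)\log\frac1\epsilon.$$

**Proof.** Theorem 3.2 gives the upper bound. Theorem 2.1 gives a lower bound of order $\sqrt\kappa\log(1/\epsilon)$, which suffices when (6) fails. When (6) holds, Theorem 4.5 gives

$$K(\epsilon)\ge(N-1)\log\frac1{200\epsilon}\ge\frac N5\log\frac1\epsilon.\qquad\square$$

## 5. Prescribed convergence curves for convex functions

We now take $\theta=1$ and drop strong convexity. Fix numbers $1\ge r_1>\dots>r_n>0$. In $\mathbb R^{n+2}$, keep the coordinate spaces $V_k$ and define

$$U_k=\{y:\operatorname{dist}(y,V_k)<4\},\qquad\Sigma=\{y:|y_{n+2}|\le1\},$$

where subscripts on $y$ now denote coordinates. Set $g_0=2e_1$, $t_0=0$ and

$$t_k=\Big(\frac{r_n}{4\cdot3^n}\Big)^{n-k},\qquad g_k=r_k\,\frac{e_{k+1}-t_ke_k}{\sqrt{1+t_k^2}},\qquad1\le k\le n.$$

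We attach affine functions with slopes $g_1,\dots,g_n$ one at a time. An ordinary maximum would create short subgradients where two functions meet. The following lemma prevents this by adding a component along $e_{n+2}$, a direction that the algorithm does not discover in its first $n$ iterations.

**Lemma 5.1.** *Let $\chi_0(y)=\max\{2y_1,2y_{n+2},-4\}$. There are convex functions $\chi_0\le\chi_1\le\dots\le\chi_n$ with the following properties, of which the last three concern $k\ge1$.*

1. *The function $\chi_k$ is $2\cdot3^k$-Lipschitz and depends only on $y_1,\dots,y_{k+1},y_{n+2}$. It is nondecreasing in $y_{k+1}$ and in $y_{n+2}$.*
2. *If $k<n$, the infimum of the norms of its subgradients on $\Sigma$ exceeds $r_{k+1}$.*
3. *On $U_{k-1}$, we have $\chi_k=\chi_{k-1}$.*
4. *On $\Sigma\cap U_k$, every subgradient of $\chi_k$ either equals $g_k$ or has norm greater than $r_k$.*
5. *For every $x\in V_k$ and all sufficiently large $\alpha$, we have $g_k\in\partial\chi_k(x-\alpha g_{k-1}-g_k)$.*

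**Proof.** The subgradients of $\chi_0$ on $\Sigma$ have norm at least $\sqrt2$, so the claims hold for $k=0$. Given $\chi_{k-1}$, let $C=4\cdot3^{k-1}$, let $\varepsilon>0$ be small, and put $M=C/(2\varepsilon)$. Define

$$\zeta(\lambda)=C\Big(\sqrt{\lambda(1-\lambda)+\varepsilon^2}-\varepsilon\Big),\qquad a(y)=\langle g_k,y\rangle-8-15M,\qquad b(y)=(y_{n+2}+2)_++(y_{k+1}+5)_+,$$

and

$$\chi_k(y)=\max_{0\le\lambda\le1}\big\{(1-\lambda)\chi_{k-1}(y)+\lambda a(y)+\zeta(\lambda)b(y)\big\}.\tag{18}$$

The function $\zeta$ is strictly concave and vanishes at both endpoints. It satisfies

$$0\le\zeta\le\min\{C/2,\ M\lambda,\ M(1-\lambda)\},\qquad\zeta^2+2C\varepsilon\zeta=C^2\lambda(1-\lambda).\tag{19}$$

Convexity, the inequality $\chi_k\ge\chi_{k-1}$ and property 1 follow directly. On $U_{k-1}$, we have $b\le15$ and $a+Mb\le-4\le\chi_{k-1}$. Hence $\lambda=0$ is optimal in (18), which proves property 3.

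Along the direction $-e_k+t_{k-1}e_{k-1}$, which is a positive multiple of $-g_{k-1}$, the function $b$ is constant. The function $a$ grows at rate at least $r_nt_k/\sqrt2$. By property 1, $\chi_{k-1}$ grows at rate at most $2\cdot3^nt_{k-1}\le r_nt_k/2$. Eventually $a-\chi_{k-1}>Mb$, so $\lambda=1$ is optimal. This proves property 5.

On $\Sigma$ we have $b\ge1$, so the maximizer $\lambda$ in (18) is unique. By the subdifferential rule for a maximum, every subgradient there has the form

$$v=(1-\lambda)\sigma+\lambda g_k+\zeta(\lambda)(e_{n+2}+te_{k+1}),\qquad\sigma\in\partial\chi_{k-1}(y),\quad t\in[0,1],$$

with $t=1$ on $U_k$. Here $\sigma_{k+1}=0$, $\sigma_{n+2}\ge0$ and $\|\sigma-g_k\|\le C$. By induction, $\|\sigma\|^2\ge r_k^2+m$ for some fixed $m>0$. Using (19) and the identity

$$\|(1-\lambda)\sigma+\lambda g_k\|^2=(1-\lambda)\|\sigma\|^2+\lambda r_k^2-\lambda(1-\lambda)\|\sigma-g_k\|^2,$$

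we obtain

$$\|v\|^2\ge r_k^2+(1-\lambda)m+\zeta(\lambda)(t\lambda r_k-2C\varepsilon).\tag{20}$$

In particular $\|v\|^2\ge r_k^2-C^2\varepsilon$, which gives property 2 for small $\varepsilon$.

Require also that $C^2\varepsilon<m/2$ and $4C\varepsilon\le r_k$, and let $t=1$. If $\lambda\le1/2$, the first requirement and (20) give $\|v\|>r_k$. If $1/2<\lambda<1$, the second does. If $\lambda=1$, then $v=g_k$. This proves property 4. □

**Theorem 5.2.** *Let $1\ge r_1>\dots>r_n>0$. There exist a convex 1-smooth function $f$ on $\mathbb R^{n+2}$, a minimizer $x^*$ and a point $x_0$, with $\|x_0-x^*\|<6$ and $\|\nabla f(x_0)\|=2$, such that the following holds. Every sequence satisfying, for $1\le k\le n$,*

$$x_k\in x_0+\operatorname{span}\{\nabla f(x_i):i<k\},\qquad\|\nabla f(x_k)\|\le\inf_{\alpha>0}\big\|\nabla f\big(x_{k-1}-\alpha\nabla f(x_{k-1})\big)\big\|\tag{21}$$

*has $\|\nabla f(x_k)\|=r_k$ for $1\le k\le n$. Each infimum in (21) is attained, and it equals the minimum of $\|\nabla f\|$ over the corresponding affine space.*

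**Proof.** Let $f$ be the Moreau envelope of $\chi_n$, and take $x_0=3e_1$ and $x^*=-2e_1-2e_{n+2}$. By property 3, $\chi_n=\chi_k$ on the open set $U_k$. In particular, (4) gives $\nabla f(x_0)=g_0$ and $\nabla f(x^*)=0$.

Let $1\le k\le n$, and let $x\in V_k$ satisfy $\|\nabla f(x)\|\le r_k$. Then $x-\nabla f(x)\in\Sigma\cap U_k$. By (4) and property 4, $\nabla f(x)=g_k$.

Suppose inductively that $\nabla f(x_i)=g_i$ for $i<k$. The affine space in (21) is then $V_k$. By property 5 and (4), $\nabla f(x_{k-1}-\alpha g_{k-1})=g_k$ for large $\alpha$. Both minima therefore equal $r_k$, and (21) forces $\nabla f(x_k)=g_k$. □

**Remark 3.** Condition (21) covers Algorithm 1 with $\theta=1$. It also covers the minimal gradient method and the two-search scheme of DWGM, when their line searches globally minimize the true gradient norm. Taking every $r_k>0.99$ shows that none of these methods has a dimension-free rate on smooth convex functions. The gradient method with step $1/L$ reduces the gradient norm at rate $O(1/k)$ on the same class.

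## 6. Conclusions

We have determined, up to absolute constants, the worst-case complexity of exact merit minimization over gradient subspaces on smooth strongly convex functions. The weight $\theta$ has no effect on the worst-case rate for quadratics. On the full class it adds the term $\eta^2\kappa\log(1/\epsilon)$, so the method is accelerated exactly when $\eta=O(\kappa^{-1/4})$. On merely convex functions, the minimal residual member can nearly stagnate for almost as many iterations as there are variables. In the strongly convex case, Remark 1 restores acceleration without changing the iterates on quadratics.

The numerical constants in Section 4 are far from sharp. Theorem 4.6 concerns the full-memory method and does not determine the complexity of the two-search method of [4]. Our results also assume global minimization of the true merit function. Versions based on local searches or on linear models of the residual require a separate analysis.

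## References

[1] C. Brezinski. Hybrid methods for solving systems of equations. *NATO ASI Series C*, 508:271–290, 1998.

[2] H. F. Oviedo Leon. A delayed weighted gradient method for strictly convex quadratic minimization. *Computational Optimization and Applications*, 74:729–746, 2019.

[3] R. Andreani and M. Raydan. Properties of the delayed weighted gradient method. *Computational Optimization and Applications*, 78:167–180, 2021.

[4] H. Oviedo, O. Dalmau, and R. Herrera. A hybrid gradient method for strictly convex quadratic programming. *Numerical Linear Algebra with Applications*, 28:e2360, 2021.

[5] H. Oviedo, R. Andreani, and M. Raydan. A family of optimal weighted conjugate-gradient-type methods for strictly convex quadratic minimization. *Numerical Algorithms*, 90:1225–1252, 2022.

[6] R. Andreani, H. Oviedo, M. Raydan, and L. D. Secchin. An extended delayed weighted gradient algorithm for solving strongly convex optimization problems. *Journal of Computational and Applied Mathematics*, 416:114525, 2022.

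[7] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[8] Y. Drori and A. B. Taylor. Efficient first-order methods for convex minimization: a constructive approach. *Mathematical Programming*, 184:183–220, 2020.

[9] S. Karimi and S. Vavasis. A single potential governing convergence of conjugate gradient, accelerated gradient and geometric descent. arXiv:1712.09498, 2017.

[10] S. Das Gupta, R. M. Freund, X. A. Sun, and A. Taylor. Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530, 2023.

[11] I. Kuruzov, I. Dorofeev, and A. Gasnikov. Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727, 2026.

[12] P. Vernimmen and F. Glineur. Can acceleration in gradient-norm minimization be anytime? Sharp last-iterate limits in smooth convex optimization. arXiv:2609.05710, 2026.

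[13] H. F. Walker and P. Ni. Anderson acceleration for fixed-point iterations. *SIAM Journal on Numerical Analysis*, 49:1715–1735, 2011.

[14] V. V. Mai and M. Johansson. Anderson acceleration of proximal gradient methods. *Proceedings of the 37th International Conference on Machine Learning*, 2020.

[15] A. Greenbaum, V. Pták, and Z. Strakoš. Any nonincreasing convergence curve is possible for GMRES. *SIAM Journal on Matrix Analysis and Applications*, 17:465–469, 1996.

[16] A. Greenbaum. Comparison of splittings used with the conjugate gradient algorithm. *Numerische Mathematik*, 33:181–193, 1979.

[17] A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161:307–345, 2017.
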